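# A Short Proof that Policy Iteration Solves $L_1$ and $L_\infty$ Robust Markov Chains in Linearly Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks the transition probabilities from given uncertainty sets. Asadi, Chatterjee, Montaseri, and Shafiee proved that discounted RMDPs with $L_1$ or $L_\infty$ sets can be solved in strongly polynomial time when the discount factor is constant. Their central theorem bounds policy iteration on an $n$-state robust Markov chain (RMC) by $O(n^3\log^2 n)$ iterations, and its proof relies on Siegel's lemma. We give a short elementary proof, which also lowers the bound to the optimal $O(n)$. The proof follows a single number: the largest difference between the optimal values of two states that the current policy ranks incorrectly. We also give short proofs of their other two theorems, on (a) the reduction from RMDPs to RMCs and (b) the complexity of RMCs with $L_p$ sets for integer $1<p<\infty$.

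## 1 Introduction

**Robust Markov Decision Processes.** The transition probabilities of a Markov decision process (MDP) are often only estimates. RMDPs [Iye05, NEG05] account for this by attaching a set of distributions to each state-action pair, commonly an $L_p$ ball around the estimate. The agent minimizes the expected discounted cost, and an adversary chooses from these sets to maximize it. Fixing the agent's policy leaves an RMC, in which only the adversary makes choices.

**Exact value computation.** Policy iteration approaches the value at a geometric rate. To show that it reaches the value exactly, the classical argument discards one action every few iterations. For an RMC the actions are the vertices of the uncertainty sets. There can be exponentially many of them, so that argument gives no polynomial bound.

**Previous computational results.** For a constant discount factor, strongly polynomial bounds on policy iteration are due to Ye [Ye11] for MDPs and to Hansen, Miltersen, and Zwick [HMZ13] for turn-based games; see also Scherrer [Sch16]. For RMCs, [ACG+26] proved a bound of $O(n^4\log^2 n)$ iterations for $L_\infty$ sets. Then [ACMS26] proved $O(n^3\log^2 n)$ for both $L_1$ and $L_\infty$ sets. Both proofs show that some discrepancy in the transition probabilities keeps halving. They write this discrepancy as a signed sum of input numbers and count the binary scales of such sums, which [ACMS26] does with Siegel's lemma.

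Zhong and Ye [ZY26] later improved the total arithmetic complexity, within a framework that also covers weighted $L_1$ and Wasserstein sets. Their bound involves a parameter that controls the number of RMC iterations and is estimated for each model. We had access only to the opening sections of [ZY26], which do not contain these estimates or their proofs. Our detailed comparisons are therefore with [ACG+26, ACMS26].

**Our contributions.** Our main contribution is a short proof of the $L_1$ and $L_\infty$ theorem of [ACMS26], in a stronger form (Theorem 2). The bound is linear in $n$, holds for every fixed tie-breaking rule, and is tight for each constant discount factor. We also prove the two accompanying theorems of that paper. The proof of Theorem 1 is the known one, included so that the result for RMDPs is self-contained. The proof of Theorem 3 shortens the original by removing the equivalence between root-sum problems and the KKT conditions.

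**Technical contributions.** We measure progress by differences of optimal values instead of differences of probabilities. The adversary's greedy choice depends only on how the current values rank the states. Its loss is therefore bounded by the largest gap $v^\star_j-v^\star_i$ over wrongly ranked pairs, and this gap halves every constant number of iterations. There are fewer than $n^2$ positive gaps, which already proves the bound of [ACMS26]. The triangle inequality reduces the count to $n-1$.

**Related works.** The following ingredients are known.

- That the worst-case distribution depends only on a ranking underlies the procedures of [GLD00, HPW21, BPH21], and is an instance of Edmonds' greedy algorithm [Edm70]. We prove it by prefix sums and summation by parts, which also appear in [ACMS26].
- Gimbert and Horn [GH09] index strategies by rankings in simple stochastic games.
- Combining geometric convergence with upper and lower bounds on the error is the method of [Ye11, HMZ13, Sch16].
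- Counting halvings is used in [ACG+26, ACMS26], and earlier in Radzik's analysis of Newton's method [Rad92]. That $n$ points have only $O(n)$ distance scales is folklore.
- The auxiliary vector in Lemma 3 is the monotone envelope familiar from isotonic regression.

What we add is the choice of potential and the two bounds on it in Lemma 3. For general polytopic sets, Suilen and Pérez [SP26a, SP26b] give algorithms that run in polynomial time, with dependence on the bit-length of the input.

## 2 Preliminaries

**Notation.** We write $\Delta(X)$ for the set of distributions on a finite set $X$. Vector inequalities are coordinatewise. A scalar added to a vector is added to each coordinate.

**Robust Markov Decision Processes.** An RMDP has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m$ actions, and costs $c\in\mathbb R^{\mathcal S}$. Each pair $(s,a)$ has successors $\mathit{Succ}(s,a)\subseteq\mathcal S$ and a non-empty compact uncertainty set $\mathcal P(s,a)\subseteq\Delta(\mathit{Succ}(s,a))$. In state $s$, the agent picks an action $a$, the adversary then picks $x\in\mathcal P(s,a)$, and the next state is drawn from $x$. A run $s_0,s_1,\dots$ costs $\sum_t\gamma^t c(s_t)$. We take $0<\gamma<1$, since for $\gamma=0$ every policy is optimal.

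**Policies and Values.** The value $v^\star_s$ is the least expected cost that the agent can guarantee from $s$. We use the basic theorem of robust dynamic programming [Iye05, NEG05]. It states that $v^\star$ is the unique fixed point of
$$(Tv)_s=c(s)+\gamma\min_{a\in\mathcal A}\ \max_{x\in\mathcal P(s,a)}x^\top v,$$
and that choosing optimizers in this formula at $v=v^\star$ gives optimal policies for both players. Accordingly, an agent policy is a map $\sigma\colon\mathcal S\to\mathcal A$. Its value $v^\sigma$ is the fixed point of
$$(T_\sigma v)_s=c(s)+\gamma\max_{x\in\mathcal P(s,\sigma(s))}x^\top v.$$

**Robust MCs.** An RMC is an RMDP with one action, which we omit from the notation. An adversary policy $\tau$ selects $\tau(s)\in\mathcal P(s)$ for each $s$. Its value $v^\tau$ is the fixed point of
$$(T_\tau v)_s=c(s)+\gamma\,\tau(s)^\top v.$$

**$L_p$ Uncertainty Sets.** The $L_p$ set with nominal distribution $\hat x_s\in\Delta(\mathit{Succ}(s))$ and radius $\delta_s\ge0$ is
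$$\mathcal P(s)=\{x\in\Delta(\mathit{Succ}(s)) : \|x-\hat x_s\|_p\le\delta_s\}.$$

**Problem Statement.** For a constant $\gamma$, the problems $\mathsf{DiscRMDP}$ and $\mathsf{DiscRMC}$ ask for the value vector and optimal policies of an RMDP and an RMC, respectively. Their decision versions ask whether $v^\star_{s_0}\ge\lambda$ for a given state $s_0$ and threshold $\lambda$. Iteration bounds hold for real data. In statements about running time, all data, including $\gamma$, are rational.

## 3 Overview of Results

### 3.1 Complexity Definitions

**Strongly Polynomial Algorithms.** Such an algorithm performs a number of arithmetic operations that is polynomial in the dimensions of the input, on numbers whose bit-length is polynomial in that of the input.

**$p$-ROOT-SUM.** Given positive integers $a_1,\dots,a_k$ and an integer $\alpha$, this problem asks whether $\sum_i a_i^{1/p}\ge\alpha$.

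**Existential theory of the reals.** A problem is in $\exists\mathbb R$ if it reduces in polynomial time to the solvability over $\mathbb R$ of a system of polynomial equations and inequalities with rational coefficients.

### 3.2 Main Results

We analyze the same two algorithms as [ACMS26].

> **Algorithm 1 (RMDP-PI).** Start from any agent policy $\sigma^0$. For $t=0,1,\dots$:
> 1. Compute $v^t=v^{\sigma^t}$ by solving the RMC induced by $\sigma^t$.
> 2. For each $s$, choose $\sigma^{t+1}(s)\in\arg\min_a\max_{x\in\mathcal P(s,a)}x^\top v^t$.
> 3. If $\sigma^{t+1}=\sigma^t$, return this policy.

> **Algorithm 2 (RMC-PI).** Start from any adversary policy $\tau^0$. For $t=0,1,\dots$:
> 1. Compute $v^t=v^{\tau^t}$ by solving a linear system.
> 2. For each $s$, choose $\tau^{t+1}(s)\in\arg\max_{x\in\mathcal P(s)}x^\top v^t$.
> 3. If $\tau^{t+1}=\tau^t$, return this policy.

Ties may be broken by any fixed rule, meaning that the new policy is a function of $v^t$. The rules in [ACMS26] are of this kind. Our theorems are numbered as in that paper.

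**Theorem 1.** *Let $K=\lfloor\log(1-\gamma)/\log\gamma\rfloor+1$. For compact uncertainty sets, RMDP-PI returns an optimal policy within $n(m-1)K+2$ iterations, each using two solutions of $\mathsf{DiscRMC}$. A strongly polynomial algorithm for $\mathsf{DiscRMC}$ thus yields one for $\mathsf{DiscRMDP}$.*

**Theorem 2 (Main theorem).** *For $L_1$ and $L_\infty$ uncertainty sets, RMC-PI returns an optimal policy within*
$$(n-1)L+3\quad\text{iterations, where}\quad L=\left\lceil\frac{\log\big((1-\gamma)/2\big)}{\log\gamma}\right\rceil .$$
*For constant $\gamma$, this solves $\mathsf{DiscRMC}$ in strongly polynomial time, with $O(n^4)$ arithmetic operations. For every $\gamma\in(0,1)$ and $n\ge3$, some instance and initial policy require $n-1$ iterations.*

**Theorem 3.** *For every fixed integer $p>1$, the decision version of $\mathsf{DiscRMC}$ with $L_p$ uncertainty sets is (1) $p$-ROOT-SUM-hard and (2) in $\exists\mathbb R$.*

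| Uncertainty sets | RMC-PI iterations | Quantity that halves | Reference |
|---|---|---|---|
| $L_\infty$ | $O(n^4\log^2 n)$ | transferable probability mass | [ACG+26] |
| $L_1$, $L_\infty$ | $O(n^3\log^2 n)$ | gap in cumulative probability | [ACMS26] |
| $L_1$, $L_\infty$ | $O(n)$, tight | gap between two optimal values | **Theorem 2** |

*Table 1: Iteration bounds when the discount factor is constant.*

**Significance.** Theorem 2 implies the bound $O\big(n^3\log n\cdot\log(\frac{1-\gamma}{n})/\log\gamma\big)$ of [ACMS26], including its dependence on $\gamma$ (with the ratio of logarithms rounded up, as in their proof). Our iteration count needs no representation of probabilities as signed sums, no number theory, and no separate count for each norm. With Theorem 1, it shows that RMDPs with $L_1$ or $L_\infty$ sets are solvable in strongly polynomial time for constant $\gamma$.

## 4 Overview of Theorem 1: From RMDPs to RMCs

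Each state-action pair has a fixed excess cost relative to $v^\star$. The largest excess used by a policy determines its error up to a factor of $1-\gamma$. Since the error decays geometrically, this largest excess strictly decreases every $K$ iterations, and it has at most $n(m-1)$ positive values. Appendix A gives the proof.

## 5 Overview of Theorem 2: RMCs with $L_1,L_\infty$ Uncertainty Sets

Let $e_t=\|v^\star-v^t\|_\infty$. The proof, given in Appendix B, has three steps.

**Policy Improvement Depends Only on the Ranking.** A distribution that is optimal against $v^t$ is also optimal against every vector that respects the ranking of the states by $v^t$.

**Potential Function.** Define
$$d_t=\max\{v^\star_j-v^\star_i \;:\; v^t_i\ge v^t_j\}.$$
A pair can be ranked wrongly only if its gap is at most the error, so $d_t\le e_t$. On the other hand, lowering each coordinate of $v^\star$ by at most $d_t$ produces a vector that respects the current ranking. The next policy is exactly greedy for that vector, and this gives $e_{t+1}\le\gamma d_t/(1-\gamma)$.

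**Counting the Halvings.** These two bounds and geometric convergence give $d_{t+L}\le d_t/2$. The pairs of states realizing the positive terms among $d_0,d_L,d_{2L},\dots$ form a forest, so there are at most $n-1$ such terms.

## 6 Overview of Theorem 3: RMCs with $L_p$ Uncertainty Sets

**Hardness.** We keep the three-layer construction of [ACMS26], in which Hölder's inequality makes the adversary compute $b^{(p-1)/p}$ for an integer $b$. For $b=2^pa^{p-1}$, this number is a known rational multiple of $a^{1/p}$. Rescaling the costs therefore gives a direct reduction from $p$-ROOT-SUM.

**Upper Bound.** The adversary maximizes, so any policy that reaches the threshold is a witness. Its optimality need not be certified. Both proofs are in Appendix C.

## 7 Conclusion and Limitations

For a constant discount factor, the worst-case number of iterations of RMC-PI with $L_1$ or $L_\infty$ sets is $\Theta(n)$. The upper bound uses the uncertainty sets only through Lemma 2, whose proof also covers arbitrary interval sets. There are two limitations. First, the argument does not apply as it stands to weighted $L_1$ or Wasserstein sets, where the greedy choice depends on more than the ranking. Second, we do not determine the optimal dependence on $\gamma$.

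## References

- **[ACG+26]** A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
- **[ACMS26]** A. Asadi, K. Chatterjee, A. Montaseri, A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.
- **[BPH21]** B. Behzadian, M. Petrik, C. P. Ho. Fast algorithms for $L_\infty$-constrained S-rectangular robust MDPs. *NeurIPS*, 2021.
- **[Edm67]** J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 1967.
- **[Edm70]** J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- **[GH09]** H. Gimbert, F. Horn. Solving simple stochastic games with few random vertices. *Log. Methods Comput. Sci.*, 2009. arXiv:0712.1765.
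- **[GLD00]** R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artif. Intell.* 122, 2000.
- **[HMZ13]** T. D. Hansen, P. B. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60(1), 2013.
- **[HPW21]** C. P. Ho, M. Petrik, W. Wiesemann. Partial policy iteration for $L_1$-robust Markov decision processes. *JMLR* 22, 2021.
- **[Iye05]** G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30(2), 2005.
- **[NEG05]** A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53(5), 2005.
- **[Rad92]** T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- **[Sch16]** B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41(3), 2016.
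- **[SP26a]** M. Suilen, G. A. Pérez. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.
- **[SP26b]** M. Suilen, G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
- **[Ye11]** Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36(4), 2011.
- **[ZY26]** H. Zhong, Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## A Proof of Theorem 1: From RMDPs to RMCs

### A.1 Bellman Operators and Convergence

We begin with standard facts that serve both algorithms. Distributions are non-negative and sum to one, so each operator $G\in\{T,T_\sigma,T_\tau\}$ satisfies
$$u\le v+b\quad\Longrightarrow\quad Gu\le Gv+\gamma b\qquad(b\in\mathbb R).\tag{1}$$
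Hence $G$ is monotone and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Iterating $G$ shows that a vector $u$ with $u\le Gu$ lies below the fixed point of $G$, and that one with $u\ge Gu$ lies above it.

Write $\pi^t$ for $\sigma^t$ or $\tau^t$. For the analysis, we continue this sequence past the stopping test. Step 2 of either algorithm says that $T_{\pi^{t+1}}v^t=Tv^t$. Let $e_t=\|v^\star-v^t\|_\infty$.

**Lemma 1.**

1. *We have $v^t\le v^\star$ in RMC-PI and $v^t\ge v^\star$ in RMDP-PI. In both, $e_{t+1}\le\gamma e_t$.*
2. *If $e_t=0$, the algorithm returns an optimal policy within $t+2$ iterations.*

*Proof.* In RMC-PI,
$$v^t=T_{\pi^t}v^t\le Tv^t=T_{\pi^{t+1}}v^t.$$
So $v^t$ lies below both fixed points $v^\star$ and $v^{t+1}$. By (1),
$$v^{t+1}=T_{\pi^{t+1}}v^{t+1}\ge T_{\pi^{t+1}}v^t=Tv^t\ge v^\star-\gamma e_t ,$$
which gives $e_{t+1}\le\gamma e_t$. For RMDP-PI, reverse the vector inequalities and replace $-\gamma e_t$ by $+\gamma e_t$.

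If $e_t=0$, then $v^t=v^{t+1}=v^\star$. Thus $\pi^{t+1}=\pi^{t+2}$, which is the stopping test of iteration $t+2$. Whenever a test $\pi^{r+1}=\pi^r$ succeeds, we have $Tv^r=T_{\pi^r}v^r=v^r$, so the returned policy is optimal. ∎

### A.2 Counting Iterations and Oracle Calls

This is the action-elimination argument of [Ye11, HMZ13, Sch16], applied to RMDPs as in [ACMS26, ZY26].

*Proof of Theorem 1.* Define
$$g(s,a)=c(s)+\gamma\max_{x\in\mathcal P(s,a)}x^\top v^\star-v^\star_s,\qquad g_t=\max_s g(s,\sigma^t(s)).$$
Since $\min_a g(s,a)=0$ for each $s$, the numbers $g_t$ are non-negative and take at most $n(m-1)$ positive values.

Applying $T_{\sigma^t}$ to $v^\star\le v^t\le v^\star+e_t$ and subtracting $v^\star$ gives $g_t\le e_t\le g_t+\gamma e_t$. Therefore
$$g_{t+K}\le e_{t+K}\le\gamma^Ke_t\le\frac{\gamma^K}{1-\gamma}\,g_t .$$
As $\gamma^K<1-\gamma$, the sequence $g_0,g_K,g_{2K},\dots$ strictly decreases until it is zero, and then stays zero. So $g_t=e_t=0$ for $t=n(m-1)K$, and Lemma 1 gives the iteration bound.

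Step 1 solves one RMC. Step 2 solves one more, using the following construction from [ACMS26]. Take an absorbing copy of each state $s$ with cost $(1-\gamma)v^t_s$, and hence value $v^t_s$. For each pair $(s,a)$, add a state of cost $0$ whose uncertainty set is $\mathcal P(s,a)$, placed on the copies. Its value is $\gamma\max_{x\in\mathcal P(s,a)}x^\top v^t$, which is what Step 2 compares. In the last iteration $v^t=v^\star$, so this call also supplies an optimal adversary policy.

Each $v^t$ is the solver's output on a part of the original input, so bit-lengths do not accumulate across iterations. A strongly polynomial solver therefore makes the whole algorithm strongly polynomial. ∎

## B Proof of Theorem 2: RMCs with $L_1,L_\infty$ Uncertainty Sets

From Appendix A we need only (1) and Lemma 1.

### B.1 Policy Improvement Depends Only on the Ranking

We say that a vector $w$ *follows* a vector $v$ if $v_i\ge v_j$ implies $w_i\ge w_j$ for all states $i,j$. The next lemma amounts to the correctness of the usual greedy step.

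**Lemma 2.** *Let $\mathcal P$ be an $L_1$ or $L_\infty$ uncertainty set, and let $w$ follow $v$. Then every maximizer of $x^\top v$ over $\mathcal P$ also maximizes $x^\top w$.*

*Proof.* Let $\hat x$ be the nominal distribution and $\delta$ the radius. Number the successors $1,\dots,k$ so that $v_1\ge\dots\ge v_k$, and put $F_i(x)=x_1+\dots+x_i$. The following greedy distribution $q\in\mathcal P$ maximizes all the $F_i$ at once.

- *For $L_1$:* start from $\hat x$ and move mass $\min(\delta/2,\,1-\hat x_1)$ to successor $1$, draining $k,k-1,\dots$ in turn. Then $F_i(q)=\min(1,\,F_i(\hat x)+\delta/2)$, which no member of $\mathcal P$ exceeds.
- *For $L_\infty$:* start from the lower bounds $\max(0,\hat x_j-\delta)$ and raise coordinates $1,2,\dots$ in turn to their upper bounds $\hat x_j+\delta$, stopping when the total is $1$. For each $i$, either the first $i$ coordinates are at their upper bounds or all the others are at their lower bounds. In both cases $F_i(q)$ is maximal.

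For $x\in\mathcal P$ and any vector $u$, summation by parts gives
$$(q-x)^\top u=\sum_{i<k}\big(F_i(q)-F_i(x)\big)(u_i-u_{i+1}).$$
All terms are non-negative for $u=v$ and for $u=w$, so $q$ is a maximizer for both. If $x$ is a maximizer for $v$, all terms vanish for $u=v$. They then vanish for $u=w$, because $v_i=v_{i+1}$ forces $w_i=w_{i+1}$. ∎

### B.2 Potential Function

Recall that $d_t=\max\{v^\star_j-v^\star_i : v^t_i\ge v^t_j\}$. Taking $i=j$ shows that $d_t\ge0$.

**Lemma 3.** *For every $t\ge0$,*
$$d_t\le e_t\qquad\text{and}\qquad e_{t+1}\le\frac{\gamma}{1-\gamma}\,d_t .$$

*Proof.* If $v^t_i\ge v^t_j$, then $v^\star_i\ge v^t_i\ge v^t_j\ge v^\star_j-e_t$. This is the first bound.

For the second, define
$$w_j=\min\{v^\star_i : v^t_i\ge v^t_j\}.$$
The definition of $d_t$ and the choice $i=j$ give $v^\star-d_t\le w\le v^\star$. A larger $v^t_j$ means a minimum over fewer states, so $w$ follows $v^t$. By Lemma 2, the policy $\tau=\tau^{t+1}$ satisfies $T_\tau w=Tw$.

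Now apply (1), first to $v^\star\le w+d_t$ and then to $w\le v^\star\le v^{t+1}+e_{t+1}$:
$$v^\star=Tv^\star\ \le\ Tw+\gamma d_t\ =\ T_\tau w+\gamma d_t\ \le\ v^{t+1}+\gamma e_{t+1}+\gamma d_t .$$
Since $v^{t+1}\le v^\star$, this gives $e_{t+1}\le\gamma e_{t+1}+\gamma d_t$. ∎

### B.3 Counting the Halvings

*Proof of the iteration bound in Theorem 2.* By Lemmas 1 and 3 and the choice of $L$,
$$d_{t+L}\ \le\ e_{t+L}\ \le\ \gamma^{L-1}e_{t+1}\ \le\ \frac{\gamma^L}{1-\gamma}\,d_t\ \le\ \frac{d_t}{2}.\tag{2}$$

Suppose that $d_{(n-1)L}>0$. Then the $n$ numbers $d_0,d_L,\dots,d_{(n-1)L}$ are positive and distinct. Each equals $|v^\star_i-v^\star_j|$ for some pair of states, which we join by an edge of that length.

A graph with $n$ vertices and $n$ edges contains a cycle. Let $\ell$ be the length of the longest edge on this cycle. By the triangle inequality, the other edges of the cycle have total length at least $\ell$. By (2), their total is at most a finite sum $\ell/2+\ell/4+\cdots$, which is less than $\ell$. This is a contradiction.

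Hence $d_{(n-1)L}=0$, and Lemma 3 gives $e_{(n-1)L+1}=0$. By Lemma 1, the algorithm returns an optimal policy within $(n-1)L+3$ iterations. ∎

### B.4 Running Time and Tightness

*Proof of the running time in Theorem 2.* Start from the nominal policy. In Step 2, use the distribution $q$ from Lemma 2, sorting equal values by state index. This step takes $O(n^2)$ operations over all states. Every resulting probability is a signed sum of $O(n)$ terms from among $1$, $\delta_s/2$, and the nominal probabilities, so its bit-length is polynomial, uniformly in $t$. Step 1 is Gaussian elimination, which takes $O(n^3)$ operations on numbers of polynomial bit-length [Edm67]. For constant $\gamma$, the total is $O(n^4)$. ∎

*Proof of the lower bound in Theorem 2.* We adapt the Long Chain example of [ACMS26] from the agent to the adversary. Let $k=n-2$ and take states $\bot,0,1,\dots,k$. The states $\bot$ and $0$ are absorbing, with costs $0$ and $\gamma^{-k}$ respectively. Each $s\ge1$ has cost $-1$, successors $\{s-1,\bot\}$, and radius $2$. In either norm, all distributions on these two successors are then allowed.

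For $0\le t\le k$, let $\rho^t$ be the policy that sends each $s\ge1$ to $s-1$ if $s\le t$, and to $\bot$ otherwise. Under $\rho^t$, the state $\bot$ has value $0$, each $s>t$ has value $-1$, and each $s$ with $0\le s\le t$ has value
$$\frac{\gamma^{s-k}-1+\gamma^s}{1-\gamma}>0 .$$
So for $t<k$, the only possible outcome of Step 2 from $\rho^t$ is $\rho^{t+1}$. Started from $\rho^0$, the algorithm evaluates all $k+1=n-1$ of these policies. ∎

## C Proof of Theorem 3: RMCs with $L_p$ Uncertainty Sets

### C.1 Hardness

The gadget below is that of [ACMS26], with a different integer, a simpler decomposition into powers, and rescaled costs.

**Lemma 4.** *Given a positive integer $a$, one can construct in polynomial time an RMC with $L_p$ sets that has a state of value $\gamma a^{1/p}$.*

*Proof.* The expansion of $2^{p-1}a^{p-1}$ in base $2^p$ writes it as a sum of $O(1+\log a)$ terms of the form $(2^r)^p$, since each digit is below the constant $2^p$. Let $z\in\mathbb Z^M$ list $2^r$ and $-2^r$ for each term. Put $y_j=\operatorname{sign}(z_j)|z_j|^{p-1}$. Then
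$$\sum_j z_j=\sum_j y_j=0,\qquad z^\top y=\|z\|_p^p=2^pa^{p-1},\qquad \|y\|_{p/(p-1)}=\|z\|_p^{p-1}.$$

Let $\mathcal P$ be the $L_p$ set of radius $1/M$ around the uniform distribution $\hat x$ on $M$ successors. For $x\in\mathcal P$, Hölder's inequality gives
$$x^\top y=(x-\hat x)^\top y\le\|z\|_p^{p-1}/M.$$
Equality holds at $x=\hat x+z/(M\|z\|_p)$. This point lies in $\mathcal P$ because $\sum_j z_j=0$ and $|z_j|\le\|z\|_p$. Since $(p-1)^2/p=p-2+1/p$, we obtain
$$\max_{x\in\mathcal P}x^\top y=\kappa\,a^{1/p},\qquad\text{where }\kappa=\frac{2^{p-1}a^{p-2}}{M}\in\mathbb Q .$$

Make successor $j$ absorbing with cost $(1-\gamma)y_j/\kappa$, and hence value $y_j/\kappa$. A state with cost $0$ and uncertainty set $\mathcal P$ then has value $\gamma a^{1/p}$. ∎

*Proof of Theorem 3, item 1.* Given $a_1,\dots,a_k$ and $\alpha$, apply Lemma 4 to each $a_i$. Add a state $s_0$ with cost $0$ and radius $0$ that moves uniformly to the $k$ resulting states. Then
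$$v^\star_{s_0}=\frac{\gamma^2}{k}\sum_i a_i^{1/p}.$$
The threshold $\lambda=\gamma^2\alpha/k$ completes the reduction. ∎

### C.2 Upper Bound

*Proof of Theorem 3, item 2.* Every adversary policy satisfies $v^\tau\le v^\star$, with equality for an optimal one. So $v^\star_{s_0}\ge\lambda$ exactly when $v^\tau_{s_0}\ge\lambda$ for some $\tau$. This holds exactly when there are vectors $v\in\mathbb R^{\mathcal S}$ and $x_s,y_s\in\mathbb R^{\mathit{Succ}(s)}$ such that $v_{s_0}\ge\lambda$ and, for every state $s$,
$$x_s\ge0,\qquad \sum_j x_{s,j}=1,\qquad -y_s\le x_s-\hat x_s\le y_s,\qquad \sum_j y_{s,j}^p\le\delta_s^p,$$
$$v_s=c(s)+\gamma\sum_j x_{s,j}v_j .$$
Indeed, the first line can be satisfied by some $y_s$ precisely when $x_s\in\mathcal P(s)$. The second line says that $v$ is the value of the policy $s\mapsto x_s$. This is a polynomial system of polynomial size, so the problem is in $\exists\mathbb R$. ∎
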